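# The Fermat rule for variable Bishop-Phelps orderings without subdifferential calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Ha proved a Fermat rule for nondominated solutions of set-valued optimization problems in Banach spaces, where the objective has a closed graph and the ordering is given by variable Bishop-Phelps cones. We give a direct proof for the coderivatives of Clarke, Ioffe and Mordukhovich, the last with an Asplund image space. It uses no sum rule and no extremal principle. A short lemma on convex functions reduces all three cases to finitely many applications of Ekeland's principle and a passage to the limit. The map defining the cones need only be continuous at the solution. For the converse, which concerns weakly nondominated solutions and convex graphs, this map must be monotone but need not be linear.

**Key Words:** Set optimization, variable ordering structure, Bishop-Phelps cone, Fermat rule, coderivative, Asplund space.

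**Mathematics subject classifications (MSC 2020):** 90C29, 90C46, 90C48, 49J52.

## 1 Introduction

In the model of Yu [18], every point $y$ of the image space carries its own cone $\mathcal D(y)$ and dominates the other points of $y+\mathcal D(y)$. Eichfelder and Ha [11] studied the case of Bishop-Phelps cones $\mathcal D(y)=\{v\mid \|v\|\le \ell(y)(v)\}$. Their main result on optimality conditions is the Fermat rule [11, Theorem 4.3]. If $F$ is a closed set-valued map between Banach spaces and $\ell$ is Lipschitz, then a nondominated solution $(\bar x,\bar y)$ satisfies
$$0\in D^*F(\bar x,\bar y)(y^*)\quad\text{for some } y^* \text{ with } \|y^*-\ell(\bar y)\|\le 1 .$$
The coderivative may be that of Clarke, of Ioffe or, in Asplund spaces, of Mordukhovich. If $\|\ell\|>1$ on the image of $F$, the condition is also necessary for weak nondominatedness. It is then sufficient too, provided that the graph is convex and $\ell$ is linear and monotone.

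The proof in [11] establishes Lipschitz, strict differentiability and convexity properties of scalarizing functionals and then quotes the subdifferential sum rule. The difficulty lies in this quotation, which stands for three separate theorems [5, 15, 16]. The Mordukhovich case rests on the fuzzy sum rule in Asplund spaces, which originates in work of Fabian and Zhivkov [14] and Fabian [13]. That rule is proved by smooth renorming, a variational principle and separable reduction; see [7] for a streamlined reduction. Later results for more general ordering structures use the extremal principle [2], other scalarizations [1] or openness theorems [9, 10], and rely on the same calculus. Recent generalized separation theorems are also derived from sum rules [6].

We prove the whole theorem without this machinery. Nondominatedness says, up to first order, that a linear functional plus the norm is nonnegative on the graph. We must replace the norm by an element of the dual unit ball. We show that in an Asplund space the norm can be tracked along a path by linear functionals announced one step in advance. If none of these functionals gave an approximate normal to the graph, Ekeland's principle would let us walk along the graph to a dominating point. The Clarke and Ioffe cases follow by applying this in finite-dimensional subspaces.

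Beyond textbook linear functional analysis, we use only Ekeland's principle and the differentiability definition of an Asplund space. The converse is a sum of three nonnegative terms.

Several ingredients are borrowed. The scalarization is that of [11], and the penalization by a distance function is Clarke's [5]. Tracking is a regret problem in the tradition of Blackwell [3, 4], here with step lengths chosen by the player. We treat it by dynamic programming and by the device, familiar from comparison principles, of subtracting $\varepsilon t$. Deville and Matheron [8] used a different game to characterize the Radon-Nikodym property. As a statement, Proposition 3.4 is a variant of the known fuzzy sum rule. We know of no earlier source for Lemma 3.2 or for this way of proving such a rule.

Section 2 fixes the definitions, and Section 3 contains the tracking argument. Section 4 deduces the Fermat rule and, as a further application, the Lagrange multiplier rule of [11]. Section 5 concludes.

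## 2 Auxiliary: Bishop-Phelps cones and normal cones

All spaces are real Banach spaces, products carry the sum norm, and $B_E$ is the closed unit ball of $E$.

### 2.1 Bishop-Phelps cones and nondominated elements

Let $\ell:Y\to Y^*$ and $\mathcal D(y):=\{v\in Y\mid\|v\|\le\ell(y)(v)\}$. A point $\bar y\in A\subset Y$ is *nondominated* in $A$ if $\bar y-y\notin\mathcal D(y)$ for all $y\in A\setminus\{\bar y\}$. It is *weakly nondominated* if $\bar y-y\notin\operatorname{int}\mathcal D(y)$ for all $y\in A$. As in [11, Theorem 4.3], the second notion is used only when $\|\ell(y)\|>1$ on $A$. Put
$$\xi(y):=\ell(y)(y-\bar y)+\|y-\bar y\| .$$

**Lemma 2.1** (cf. [11, Theorem 3.7]). *The point $\bar y$ is nondominated in $A$ if and only if $\xi>0$ on $A\setminus\{\bar y\}$. If $\|\ell(y)\|>1$ on $A$, it is weakly nondominated if and only if $\xi\ge0$ on $A$.*

*Proof.* The first claim restates the definition. So does the second, once we know that $\operatorname{int}\mathcal D(y)=\{v\mid\|v\|<\ell(y)(v)\}$. This set is open, lies in $\mathcal D(y)$, and contains some $v_0$ because $\|\ell(y)\|>1$. Conversely, if $v\in\operatorname{int}\mathcal D(y)$, then for small $t>0$
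$$\|v\|\le\|v-tv_0\|+t\|v_0\|<\ell(y)(v).\qquad\square$$

### 2.2 Normal cones and coderivatives

Let $\Omega\subset E$ be closed, let $\bar w\in\Omega$, and let $d$ be the distance function of $\Omega$. The three normal cones used in [11] are as follows.

*Mordukhovich.* We have $u\in N_M(\bar w;\Omega)$ if there are sequences $w_k\to\bar w$ in $\Omega$, $\varepsilon_k\downarrow0$ and $u_k\to u$ (weak\*) with
$$\limsup_{w\to w_k,\ w\in\Omega}\frac{u_k(w-w_k)}{\|w-w_k\|}\le\varepsilon_k. \tag{1}$$

*Ioffe.* We have $u\in\partial_Ad(\bar w)$ if, for every finite-dimensional subspace $L\subset E$, there are nets $w_\alpha\to\bar w$, $\varepsilon_\alpha\to0^+$ and $u_\alpha\to u$ (weak\*) with
$$u_\alpha(v)\le\varepsilon_\alpha\|v\|+\liminf_{t\downarrow0}\frac{d(w_\alpha+tv)-d(w_\alpha)}t\quad\text{for all } v\in L. \tag{2}$$
Then $N_A(\bar w;\Omega):=\bigcup_{\lambda>0}\lambda\,\partial_Ad(\bar w)$.

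*Clarke.* We have $u\in\partial_Cd(\bar w)$ if
$$u(v)\le d^0(\bar w;v):=\limsup_{w\to\bar w,\ t\downarrow0}\frac{d(w+tv)-d(w)}t\quad\text{for all } v\in E.$$
Then $N_C(\bar w;\Omega)$ is the closure of $\bigcup_{\lambda>0}\lambda\,\partial_Cd(\bar w)$.

Passing to the limit in (2) gives $N_A\subset N_C$. The letter $N$ denotes any one of the three cones. For a set-valued map $F$ with graph $\operatorname{gr}F$, the relation $x^*\in D^*F(\bar x,\bar y)(y^*)$ means that $(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gr}F)$.

**Lemma 2.2.** *If $\Omega$ is convex and $u\in N(\bar w;\Omega)$, then $u(w-\bar w)\le0$ for all $w\in\Omega$.*

*Proof.* For $N_M$, apply (1) along the segment from $w_k$ to $w$. This gives $u_k(w-w_k)\le\varepsilon_k\|w-w_k\|$, and we may pass to the limit since $(u_k)$ is bounded. For the other two cones, note that $d$ is convex and 1-Lipschitz. Hence
$$d(w'+t(w-\bar w))\le(1-t)d(w')+t\|w'-\bar w\|$$
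for $w'\in E$ and $0<t<1$, so $d^0(\bar w;w-\bar w)\le0$. $\square$

### 2.3 Ekeland's principle and Asplund spaces

*Ekeland's principle* [12] is used in the following form. Let $M\subset E$ be closed, and let $g:M\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below. If $g(w)<\infty$ and $\varepsilon>0$, then some $w'\in M$ satisfies $g(w')+\varepsilon\|w'-w\|\le g(w)$ and minimizes $g+\varepsilon\|\cdot-w'\|$ on $M$.

A space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. This usual definition is equivalent to the one in [11], that separable subspaces have separable duals [17, Theorem 2.34]. Finite-dimensional spaces and finite products of Asplund spaces are Asplund. The next fact and its proof are classical.

**Lemma 2.3.** *If $Y$ is Asplund, every sequence $(b_k)$ in $B_{Y^*}$ has a weak\* convergent subsequence.*

*Proof.* The convex 1-Lipschitz function $q(y):=\limsup_k b_k(y)$ is differentiable at some point $a$. Take a subsequence with $b_k(a)\to q(a)$. Along it, $\limsup_k b_k(h)\le(q(a+th)-q(a))/t$ for all $h\in Y$ and $t>0$. Letting $t\downarrow0$ and using both $h$ and $-h$, we get $b_k(h)\to q'(a)(h)$. $\square$

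## 3 Replacing the norm by a linear functional

### 3.1 Tracking the norm

**Definition 3.1.** Consider the following game in $Y$. In round $i$ the player, knowing $h_1,\dots,h_{i-1}$, names a functional $b_i\in B_{Y^*}$ and a length $s_i>0$. The opponent then chooses $h_i\in Y$ with $\|h_i\|\le s_i$. A *strategy of duration* $t\ge0$ is a rule for the player under which every play reaches $s_1+\dots+s_n=t$ after finitely many rounds, and then stops. The number $n$ may depend on the play, and $n=0$ if $t=0$.

**Lemma 3.2.** *Let $Y$ be Asplund and $r,\delta>0$. There is a strategy of duration $r$ all of whose plays satisfy*
$$\Big\|\sum_i h_i\Big\|\le\sum_i b_i(h_i)+\delta .$$

*Proof.* For $a\in Y$ and $t\ge0$ put
$$V(a,t):=\inf_{\text{strategies of duration }t}\ \ \sup_{\text{plays}}\ \Big(\Big\|a+\sum_i h_i\Big\|-\sum_i b_i(h_i)\Big).$$
We have to show that $V(0,r)\le0$. Clearly $V(\cdot,t)$ is 1-Lipschitz and $\big|V(a,t)-\|a\|\big|\le2t$. The player may open with any $b\in B_{Y^*}$ and $s\in(0,t]$ and then continue almost optimally. Thus
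$$V(a,t)\le\sup_{\|h\|\le s}\big(V(a+h,t-s)-b(h)\big). \tag{3}$$

*Step 1: $V(\cdot,t)$ is convex.* Let $\lambda\in[0,1]$, and run two strategies of duration $t$ on a common clock. If their current functionals are $b'$ and $b''$, name $\lambda b'+(1-\lambda)b''$, with the length that remains until the first of their two current rounds expires. When a round of either strategy expires, report to that strategy the sum of the vectors chosen during its round. This is a legal move by the triangle inequality.

Every combined round completes a round of at least one of the two strategies, so all plays are finite. The three plays have the same sum of vectors, and
$$\sum_i b_i(h_i)=\lambda\sum_j b'_j(h'_j)+(1-\lambda)\sum_j b''_j(h''_j).$$
Convexity of the norm now gives $V(\lambda a'+(1-\lambda)a'',t)\le\lambda V(a',t)+(1-\lambda)V(a'',t)$.

*Step 2: $V(0,r)\le0$.* Fix $\varepsilon>0$. The function
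$$U(a):=\sup_{0\le t\le r}\big(V(a,t)-\varepsilon t\big)$$
is finite, convex and 1-Lipschitz. Let $a$ be a point of Fréchet differentiability and $b:=U'(a)\in B_{Y^*}$. For all small $s>0$ we have $U(a+h)-b(h)\le U(a)+\varepsilon s/2$ whenever $\|h\|\le s$. For $s\le t\le r$, inequality (3) then yields
$$V(a,t)-\varepsilon t\le\sup_{\|h\|\le s}\big(U(a+h)-b(h)\big)-\varepsilon s\le U(a)-\varepsilon s/2 .$$
So the supremum defining $U(a)$ may be restricted to $t<s$, whence $U(a)\le\|a\|+2s$. Letting $s\downarrow0$ gives $U(a)\le\|a\|$. Such points $a$ are dense, so $U(0)\le0$. Therefore $V(0,r)\le\varepsilon r$ for every $\varepsilon>0$. $\square$

**Example 3.3.** The Asplund assumption cannot simply be dropped. In $l^1$ with unit vectors $e_i$, the opponent can choose $h_i=\pm s_ie_i$ with $b_i(h_i)\le0$, while $\|\sum_i h_i\|=r$.

### 3.2 From tracking to normal vectors

**Proposition 3.4.** *Let $T:E\to Y$ be a bounded linear map into an Asplund space. Let $f:E\to\mathbb R\cup\{\infty\}$ be lower semicontinuous with $f(0)=0$ and*
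$$f(w)+\|Tw\|\ge-o(\|w\|)\quad\text{as } w\to0 .$$
*For every $\varepsilon>0$ there are $b\in B_{Y^*}$ and $w\in\varepsilon B_E$ with $f(w)<\infty$ such that $w$ is a local minimizer of $f+b\circ T+\varepsilon\|\cdot-w\|$.*

*Proof.* After dividing $f$ and $T$ by a common constant, we may assume $\|T\|\le1$. Choose $r\in(0,\varepsilon]$ such that
$$f(w)+\|Tw\|\ge-\varepsilon r/2\quad\text{for all } w\in rB_E. \tag{4}$$
In particular, $f$ is bounded below on $rB_E$. Starting from $w_0=0$, we play against the strategy of Lemma 3.2 with $\delta=\varepsilon r/4$.

When it names $(b_i,s_i)$, apply Ekeland's principle to $f+b_i\circ T$ at the point $w_{i-1}$ on the ball $w_{i-1}+s_iB_E$. This ball lies in $(s_1+\dots+s_i)B_E\subset rB_E$. If the resulting point $w_i$ is interior to the ball, then $(b_i,w_i)$ is the required pair. Otherwise $\|w_i-w_{i-1}\|=s_i$, and we make the legal move $h_i:=T(w_i-w_{i-1})$, which satisfies
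$$f(w_i)-f(w_{i-1})+b_i(h_i)\le-\varepsilon s_i .$$
If the second case occurred in all $n$ rounds, summation would give
$$f(w_n)+\|Tw_n\|\le f(w_n)+\sum_i b_i(h_i)+\varepsilon r/4\le-3\varepsilon r/4,$$
contradicting (4). $\square$

**Theorem 3.5.** *Let $\Omega\subset E$ be closed, $\bar w\in\Omega$, $\psi\in E^*$, and let $T:E\to Y$ be bounded and linear. If $N=N_M$, let $Y$ be Asplund. Suppose that*
$$\psi(w-\bar w)+\|T(w-\bar w)\|\ge-o(\|w-\bar w\|)\quad\text{as } w\to\bar w \text{ in }\Omega. \tag{5}$$
*Then $-(\psi+b\circ T)\in N(\bar w;\Omega)$ for some $b\in B_{Y^*}$.*

*Proof.* We may assume $\bar w=0$.

*The cone $N_M$.* Apply Proposition 3.4 with $\varepsilon=1/k$ to the function equal to $\psi$ on $\Omega$ and to $\infty$ elsewhere. The resulting $w_k\in\Omega$ and $u_k:=-(\psi+b_k\circ T)$ satisfy (1) with $\varepsilon_k=1/k$. By Lemma 2.3, a subsequence of $(b_k)$ converges weak\* to some $b\in B_{Y^*}$, as required.

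*The cones $N_A\subset N_C$.* Put $K:=2(\|\psi\|+\|T\|)+1$ and $f:=\psi+Kd$. For $w\in E$ choose $w'\in\Omega$ with $\|w-w'\|\le2d(w)$. Then $\|w'\|\le3\|w\|$, so
$$f(w)+\|Tw\|\ge\psi(w')+\|Tw'\|\ge-o(\|w\|).$$
Let $\alpha=(L,\varepsilon)$, where $L\subset E$ is a finite-dimensional subspace and $\varepsilon>0$. Apply Proposition 3.4 to $f|_L$ and $T:L\to T(L)$, and extend the resulting functional to $b_\alpha\in B_{Y^*}$ by the Hahn-Banach theorem. The local minimizer $w_\alpha\in\varepsilon B_E$ and $u_\alpha:=-(\psi+b_\alpha\circ T)/K$ satisfy (2) with $\varepsilon_\alpha=\varepsilon$.

Direct the pairs $\alpha$ by increasing $L$ and decreasing $\varepsilon$. By the Banach-Alaoglu theorem, a subnet of $(b_\alpha)$ converges weak\* to some $b\in B_{Y^*}$. Every fixed finite-dimensional subspace is eventually contained in $L$. Hence $-(\psi+b\circ T)/K\in\partial_Ad(0)$. $\square$

## 4 Optimality conditions for nondominated solutions

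Let $F:X\to2^Y$, $\bar x\in S\subset X$ and $\bar y\in F(\bar x)$. We call $(\bar x,\bar y)$ a *(weakly) nondominated solution on* $S$ if $\bar y$ is (weakly) nondominated in $F(S)$.

### 4.1 Fermat rule for the unconstrained problem

The following theorem contains both parts of [11, Theorem 4.3].

**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces, with $Y$ Asplund in the Mordukhovich case. Let $\operatorname{gr}F$ be closed and let $\ell$ be continuous at $\bar y$.*

*(i) If $(\bar x,\bar y)$ is a nondominated solution on $X$, then*
$$0\in D^*F(\bar x,\bar y)(y^*)\quad\text{for some } y^*\in\ell(\bar y)+B_{Y^*}. \tag{6}$$

*(ii) Let $\|\ell(y)\|>1$ on $F(X)$. Then (6) holds for every weakly nondominated solution $(\bar x,\bar y)$ on $X$. Conversely, suppose that $\operatorname{gr}F$ is convex and that $\ell$ is monotone, that is, $(\ell(y)-\ell(y'))(y-y')\ge0$ for all $y,y'$. Then (6) implies that $(\bar x,\bar y)$ is a weakly nondominated solution on $X$.*

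*Proof. Necessity.* In both cases Lemma 2.1 gives $\xi\ge0$ on $F(X)$. For $y\in F(X)$ it follows that
$$p(y):=\ell(\bar y)(y-\bar y)+\|y-\bar y\|\ge-\|\ell(y)-\ell(\bar y)\|\,\|y-\bar y\|=-o(\|y-\bar y\|). \tag{7}$$
Thus (5) holds for $\Omega=\operatorname{gr}F$, $\psi(x,y)=\ell(\bar y)(y)$ and $T(x,y)=y$. Theorem 3.5 gives $b\in B_{Y^*}$ with $(0,-\ell(\bar y)-b)\in N((\bar x,\bar y);\operatorname{gr}F)$, which is (6).

*Sufficiency.* Write $y^*=\ell(\bar y)+b$. For $y\in F(X)$,
$$\xi(y)=(\ell(y)-\ell(\bar y))(y-\bar y)+y^*(y-\bar y)+\big(\|y-\bar y\|-b(y-\bar y)\big).$$
The three terms are nonnegative by monotonicity, by Lemma 2.2 and by $\|b\|\le1$, respectively. Lemma 2.1 completes the proof. $\square$

**Remark 4.2.** Inequality (7) also shortens the argument of [11] for a reader who accepts its hypotheses and takes the sum rule for granted. If $\ell$ is Lipschitz of rank $K$, the continuous convex function $p+K\|\cdot-\bar y\|^2$ attains its minimum over $F(X)$ at $\bar y$. Its subdifferential there is $\ell(\bar y)+B_{Y^*}$, so the sum rule gives (6) at once. The analysis of $\xi$ in [11, Propositions 3.15 and 3.17] is therefore unnecessary on either route.

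### 4.2 Lagrange multiplier rule for the constrained problem

This subsection is not needed for the Fermat rule. It shows that Theorem 3.5 also gives [11, Theorem 4.9].

Let $G:X\to2^Z$, $\mathcal C\subset Z$, $S:=\{x\mid G(x)\cap\mathcal C\ne\emptyset\}$ and $\bar z\in G(\bar x)\cap\mathcal C$. Assume that $\operatorname{gr}F$, $\operatorname{gr}G$ and $\mathcal C$ are closed. As in [11], assume that for some $\gamma>0$:

(a) for $x,x'$ near $\bar x$, every $y\in F(x)$ near $\bar y$ lies in $F(x')+\gamma\|x-x'\|B_Y$;

(b) $d\big((x,c);(X\times\mathcal C)\cap\operatorname{gr}G\big)\le\gamma\,d(c;G(x))$ for $(x,c)\in X\times\mathcal C$ near $(\bar x,\bar z)$.

Here $d(\cdot\,;M)$ is the distance to $M$. We write $y^*\in\partial\xi(\bar y)$ if $(y^*,-1)\in N((\bar y,0);\operatorname{epi}\xi)$.

**Theorem 4.3.** *Under these assumptions, let $\ell$ be continuous near $\bar y$, and let $X,Y,Z$ be Asplund in the Mordukhovich case. Where weak nondominatedness occurs, let $\|\ell(y)\|>1$ on $F(S)$.*

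*(i) If $(\bar x,\bar y)$ is a nondominated or weakly nondominated solution on $S$, then there are $y^*\in\ell(\bar y)+B_{Y^*}$ and $z^*\in Z^*$ with*
$$0\in D^*F(\bar x,\bar y)(y^*)+D^*G(\bar x,\bar z)(z^*),\qquad z^*\in N(\bar z;\mathcal C),\qquad y^*\in\partial\xi(\bar y). \tag{8}$$

*(ii) If $\operatorname{gr}F$, $\operatorname{gr}G$ and $\mathcal C$ are convex and $\ell$ is linear and monotone, then (8) implies that $(\bar x,\bar y)$ is a weakly nondominated solution on $S$.*

*Proof.* (i) Let $\Omega:=\operatorname{gr}F\times\operatorname{gr}G\times\mathcal C$, and take $w=((x,y),(x',z),c)\in\Omega$ near $\bar w:=((\bar x,\bar y),(\bar x,\bar z),\bar z)$. By (b), some $x''\in S$ satisfies $\|x''-x'\|\le2\gamma\|z-c\|$. By (a), some $y''\in F(x'')$ satisfies $\|y''-y\|\le\gamma\|x''-x\|$. In particular, $\|y''-\bar y\|=O(\|w-\bar w\|)$.

The function $p$ is Lipschitz, and (7) now holds on $F(S)$. So there is a constant $\kappa>0$ with
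$$p(y)+\kappa\|x-x'\|+\kappa\|z-c\|\ge p(y'')\ge-o(\|w-\bar w\|).$$
This is (5) with $\psi(w)=\ell(\bar y)(y)$ and $Tw=(y,\kappa(x-x'),\kappa(z-c))\in Y\times X\times Z$. Theorem 3.5 gives $y^*\in\ell(\bar y)+B_{Y^*}$, $x^*\in X^*$ and $z^*\in Z^*$ with
$$\big((x^*,-y^*),(-x^*,-z^*),z^*\big)\in N(\bar w;\Omega).$$
Each component is normal to the corresponding factor. To see this, vary one factor only in the definitions of Section 2.2, noting that the distance to $\Omega$ is the sum of the three distances. This proves the first two relations in (8).

Finally, $\operatorname{epi}\xi$ is closed near $(\bar y,0)$, and its points $(y,t)$ satisfy $t-y^*(y-\bar y)\ge-o(\|y-\bar y\|)$. Theorem 3.5 with $T=0$, applied to its closure, gives $y^*\in\partial\xi(\bar y)$.

(ii) Choose $x^*\in D^*F(\bar x,\bar y)(y^*)$ with $-x^*\in D^*G(\bar x,\bar z)(z^*)$. The function $\xi(y)=\ell(y-\bar y)(y-\bar y)+p(y)$ is convex, since its first term is a nonnegative quadratic form in $y-\bar y$. For $x\in S$, $y\in F(x)$ and $z\in G(x)\cap\mathcal C$, four applications of Lemma 2.2 give
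$$\xi(y)\ge y^*(y-\bar y)\ge x^*(x-\bar x)\ge-z^*(z-\bar z)\ge0 .$$
Now apply Lemma 2.1. $\square$

## 5 Conclusions

The necessary condition of Eichfelder and Ha follows, for all three coderivatives, from inequality (7) and one descent argument. Lemma 3.2 takes the place of the three sum rules, including the renorming and separable reduction behind the Mordukhovich case. The proof also weakens three hypotheses of the Fermat rule: $\ell$ need only be continuous at $\bar y$, the converse does not need $\ell$ to be linear, and $X$ need not be Asplund.
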